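\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cd}{\,|\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\title{A Short Proof of the Markov Properties of\\ Discrete Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A determinantal point process (DPP) selects a random subset of a finite set, with inclusion probabilities given by the principal minors of a kernel. The main theorem of Sadeghi and Rinaldo says that two groups of items are independent, given that all items of a third group are selected, exactly when a block of the inverse kernel of the three groups vanishes. The existing proofs rely on Schur complements and on the equality case of Fischer's inequality. We prove the theorem in a few lines, from the definition and with neither tool, by following the items that are not selected. A similar computation shows that a DPP with a positive definite kernel is always faithful to its bidirected graph.
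\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) were introduced by \citet{mac75} to describe fermions, and have since become a standard model for random sets whose elements repel one another; see \citet{lyo03}. On a finite set $V$, a DPP is a random binary vector $X$ such that the probability of seeing only $1$'s on a set $A$ is $\det(K_A)$, a principal minor of a fixed matrix $K$.

In their survey of DPPs in machine learning, \citet{kul12} asked for a simple description of the conditional independences of these models. The main theorem of \citet[Theorem 1]{sad19} gives one when the conditioning variables all equal $1$: for disjoint sets $A$, $B$ and $C$ with union $ABC$,
\begin{equation}\label{eq:main}
X_A\ci X_B\cd X_C=1_C \quad\Longleftrightarrow\quad \big((K_{ABC})^{-1}\big)_{A,B}=0.
\end{equation}
The same condition on a covariance matrix characterizes Gaussian conditional independence, and this is what links DPPs to graphical models.

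The purpose of this note is to prove \eqref{eq:main} with as little as possible. Our contributions are as follows.
\begin{enumerate}
\item We derive \eqref{eq:main} from the definition of a DPP, using only the elementary rules for determinants. The entire argument consists of Lemma \ref{lem:zeros} and Theorem \ref{thm:main}. It covers kernels that have $1$ as an eigenvalue.
\item We obtain the global Markov properties, bidirected and undirected, directly from \eqref{eq:main}.
\item As a by-product, we show that faithfulness to the bidirected graph always holds. This answers a question of \citet{sad19}, and corrects their statement that faithfulness can fail.
\end{enumerate}

We know of two earlier proofs. \citet[Theorem 16 and equation (10)]{tad14} assumes that the eigenvalues of $K$ lie in $(0,1)$, and proceeds in four steps:
\begin{itemize}
\item[(a)] the conditional distribution is identified as a DPP whose kernel is a Schur complement;
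\item[(b)] the equality case of Fischer's inequality is proved, by means of matrix square roots and eigenvalues, to decide when the events $\{X_A=1_A\}$ and $\{X_B=1_B\}$ are independent;
\item[(c)] an L-ensemble representation is used to pass from these events to the vectors $X_A$ and $X_B$;
\item[(d)] the block inversion formula relates the Schur complement to the inverse kernel.
\end{itemize}
\citet{sad19} quote the outcome of (a) and (b), carry out (d), and replace (c) by an induction on the number of zeros, adapted from \citet{drt08}. Tadi\'c attributes the case of singletons $A$ and $B$ to an unpublished 2011 note of Kulesza, which we have not seen.

Our proof keeps only a version of (c), and its ingredients are known. Lemma \ref{lem:zeros} is the classical correspondence between DPPs and L-ensembles \citep[Section 2.2]{kul12}, applied to the complement of the process. \citet[equation (11)]{tad14} records it after proving his criterion, and uses it to restate the pairwise case. The factorization of a block diagonal L-ensemble appears in the proof of his Theorem 11, and the $2\times2$ computation below appears in \citet[Section 2.2]{kul12}. What we add is the observation that steps (a), (b) and (d) all become unnecessary once this representation is applied to the zeros of $X$, before conditioning.

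\section{Preliminaries}

This section fixes notation. The graphs of Section \ref{sec:graphs} are not needed until Section \ref{sec:gm}.

\subsection{Determinantal point processes}

Let $V$ be a finite set. We write $\bar S=V\setminus S$ and often denote unions by juxtaposition, as in $ABC=A\cup B\cup C$ and $Si=S\cup\{i\}$. For a matrix $M$ indexed by $V$, the submatrix with rows in $A$ and columns in $B$ is $M_{A,B}$. We put $M_A=M_{A,A}$ and $\det(M_\emptyset)=1$.

As in \citet{sad19}, a \emph{kernel} is a real symmetric positive definite matrix $K$ with eigenvalues at most $1$. A random vector $X\in\{0,1\}^V$ is a \emph{DPP with kernel $K$} if
\begin{equation}\label{eq:def}
\PP(X_A=1_A)=\EE\prod_{v\in A}X_v=\det(K_A),\qquad A\subseteq V.
\end{equation}
By this definition, the subvector $X_W$ is a DPP with kernel $K_W$ for each $W\subseteq V$.

\subsection{Independence models}

Let $A$, $B$ and $C$ be disjoint subsets of $V$. The \emph{context-specific} statement $X_A\ci X_B\cd X_C=x_C$ means that $X_A$ and $X_B$ are independent under $\PP(\,\cdot\cd X_C=x_C)$. The statement $X_A\ci X_B\cd X_C$ means that this is so for every $x_C$ of positive probability.

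Recall that two discrete random variables are independent if and only if their joint mass function has the form $f(s,t)=g(s)h(t)$. In that case its cross products agree:
\begin{equation}\label{eq:cross}
f(s,t)\,f(s',t')=f(s',t)\,f(s,t').
\end{equation}

\subsection{Graphical models}\label{sec:graphs}

The \emph{graph of} a symmetric matrix $M$ joins distinct nodes $i$ and $j$ when $M_{ij}\neq0$. We let $G_b$ be the graph of $K$, regarded as bidirected, and $G_u$ the graph of $K^{-1}$, regarded as undirected.

In an undirected graph, $A$ and $B$ are \emph{separated given $C$} if every path from $A$ to $B$ meets $C$ \citep{lau96}. In a bidirected graph, they are \emph{separated given $C$} if no path from $A$ to $B$ lies inside $ABC$ \citep{kau96}. A distribution is \emph{Markov} to a graph if separation implies $X_A\ci X_B\cd X_C$, and \emph{faithful} to it if the two are equivalent.

\section{DPPs and conditional independence}

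We encode $X$ by its set of zeros,
\[
Z=\{v\in V: X_v=0\},
\]
and begin by computing the distribution of $Z$. The formula is known, as explained in the introduction, but we prove it so that the argument rests on \eqref{eq:def} alone.

\begin{lemma}\label{lem:zeros}
Let $L=K^{-1}-I$. Then $\PP(Z=S)=\det(K)\det(L_S)$ for every $S\subseteq V$.
\end{lemma}

\begin{proof}
Let $N$ be the matrix whose rows in $S$ are those of $I-K$ and whose other rows are those of $K$. Then
\[
\PP(Z=S)=\EE\Big[\prod_{v\in S}(1-X_v)\prod_{v\in \bar S}X_v\Big]
=\sum_{T\subseteq S}(-1)^{|T|}\det(K_{T\cup\bar S})=\det(N).
\]
The last equality is linearity of $\det(N)$ in the rows in $S$: the term indexed by $T$ takes the rows in $T$ from $-K$ and those in $S\setminus T$ from $I$. Now $NK^{-1}$ has the rows of $L$ in $S$ and the rows of $I$ elsewhere, so its determinant is $\det(L_S)$.
\end{proof}

Off the diagonal, $L$ agrees with $K^{-1}$. Moreover, conditioning on $X_C=1_C$ merely discards the sets $S$ that meet $C$. Both sides of \eqref{eq:main} are therefore statements about one matrix, and they can be compared directly.

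\begin{theorem}[\citealp{sad19}, Theorem 1]\label{thm:main}
Let $X$ be a DPP with kernel $K$, and let $A,B,C\subseteq V$ be disjoint, with $A$ and $B$ non-empty. Then $X_A\ci X_B\cd X_C=1_C$ if and only if $\big((K_{ABC})^{-1}\big)_{A,B}=0$.
\end{theorem}

\begin{proof}
Passing to $X_{ABC}$, we may assume that $V=ABC$. The matrix condition then reads $L_{A,B}=0$. The vectors $X_A$ and $X_B$ are encoded by $Z\cap A$ and $Z\cap B$. By Lemma \ref{lem:zeros}, the joint mass function of these two sets given $X_C=1_C$ is
\[
f(S,T)=c\,\det(L_{S\cup T}),\qquad S\subseteq A,\quad T\subseteq B,
\]
where $c=\det(K)/\det(K_C)>0$.

If $L_{A,B}=0$, then $f(S,T)=c\,\det(L_S)\det(L_T)$, which gives independence.

Conversely, assume independence, and let $i\in A$ and $j\in B$. By \eqref{eq:cross},
\[
f(\emptyset,\emptyset)\,f(\{i\},\{j\})=f(\{i\},\emptyset)\,f(\emptyset,\{j\}).
\]
That is, $L_{ii}L_{jj}-L_{ij}^2=L_{ii}L_{jj}$, and so $L_{ij}=0$.
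\end{proof}

We never divided by a minor of $L$. This is why the eigenvalue $1$, which makes $L$ singular, needs no separate treatment. The proof also applies unchanged to a positive semidefinite $K$, provided that the inverse in the statement exists.

One could use the same $2\times2$ test to shorten step (b) of the earlier proofs. They would still need the Schur complement in (a), the block inversion in (d), and a step (c) doing the work of Lemma \ref{lem:zeros}. Here (a) and (d) are absent because the inverse kernel already appears in the joint distribution, so that the conditional kernel is never computed.

The theorem allows $C=\emptyset$, and hence also yields the criterion for marginal independence of \citet[Theorem 11]{tad14} and \citet[Theorem 2]{sad19}.

\begin{coro}\label{cor:marg}
For disjoint non-empty sets $A$ and $B$, the vectors $X_A$ and $X_B$ are independent exactly when $K_{A,B}=0$.
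\end{coro}

\begin{proof}
Take $C=\emptyset$, and note that $K_{AB}$ is block diagonal with blocks $A$ and $B$ if and only if its inverse is.
\end{proof}

\section{DPPs and Graphical Models}\label{sec:gm}

The proof of the main theorem is complete, and we turn to its consequences for the graphs $G_b$ and $G_u$. Throughout, $A$, $B$ and $C$ are disjoint, and $A$ and $B$ are non-empty.

\subsection{DPPs and Bidirected Graphical Models}

The following is Proposition 4 of \citet{sad19}, where it is deduced from the connected set Markov property of \citet{drt08}.

\begin{prop}\label{prop:markov}
Every DPP is Markov to its graph $G_b$.
\end{prop}

\begin{proof}
Suppose that $A$ and $B$ are separated given $C$. Let $A'\supseteq A$ consist of the nodes that can be reached from $A$ inside $ABC$, and let $B'=ABC\setminus A'$. Then $B\subseteq B'$ and $K_{A',B'}=0$, so $X_{A'}$ and $X_{B'}$ are independent by Corollary \ref{cor:marg}. Fixing $X_C$ conditions each of these two vectors on some of its own coordinates, which leaves them independent.
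\end{proof}

For the converse we repeat the cross-product test of Theorem \ref{thm:main}, with a path in place of an edge. Evaluating minors along chordless paths or cycles is a familiar device in matrix theory; see, e.g., \citet{eng80}. We use the Desnanot--Jacobi identity \citep[see][Chapter 3]{bre99} in the following form: for a symmetric matrix $M$ and distinct $i,j\notin S$,
\begin{equation}\label{eq:dj}
\det(M_{Si})\det(M_{Sj})-\det(M_S)\det(M_{Sij})=\det(M_{Si,Sj})^2.
\end{equation}

\begin{prop}\label{prop:faithful}
Every DPP is faithful to its graph $G_b$.
\end{prop}

\begin{proof}
In view of Proposition \ref{prop:markov}, we may suppose that $A$ and $B$ are not separated given $C$, and must show that $X_A\ci X_B\cd X_C$ fails. A shortest path from $A$ to $B$ inside $ABC$ joins some $i\in A$ to some $j\in B$ and has its inner nodes in $C$. It is enough to show that $X_i\ci X_j\cd X_C$ fails, so we pass to $X_{Cij}$ and assume that $V=Cij$.

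The matrices $K$ and $L=K^{-1}-I$ are block diagonal for the same partitions of $V$, so their graphs have the same connected components. Hence there is a shortest path $i=v_0,v_1,\dots,v_m=j$ in the graph of $L$. Let $S\subseteq C$ be its set of inner nodes. The path has no chords, so $L_{Si,Sj}$, with rows $v_0,\dots,v_{m-1}$ and columns $v_1,\dots,v_m$, is triangular. Writing $p(T)=\PP(Z=T)$, we obtain from Lemma \ref{lem:zeros} and \eqref{eq:dj} that
\[
p(Si)\,p(Sj)-p(S)\,p(Sij)=\det(K)^2\prod_{k=1}^m L_{v_{k-1}v_k}^2>0.
\]
The four probabilities on the left form the table of $(X_i,X_j)$ on the event $\{Z\cap C=S\}$. This event therefore has positive probability, and by \eqref{eq:cross} the variables $X_i$ and $X_j$ are dependent given it.
\end{proof}

Removing nodes from $C$ preserves separation in a bidirected graph, so we have the following.

\begin{coro}\label{cor:down}
Every DPP is downward-stable: $X_i\ci X_j\cd X_C$ implies $X_i\ci X_j\cd X_D$ for all $D\subseteq C$.
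\end{coro}

At the end of their Section 3, \citet{sad19} offer a $3\times3$ kernel with $K_{12}\ne0$ as a counterexample to downward-stability. They infer $X_1\ci X_2\cd X_3$ from the approximate vanishing of $(K^{-1})_{12}$. However, even an exact zero gives independence only in the context $X_3=1$. The proof above, with $S=\{3\}$, shows that $X_1$ and $X_2$ are then dependent given $X_3=0$. Their main theorem is not affected.

\subsection{DPPs and Undirected Graphical Models}

The context-specific global Markov property is Proposition 7 of \citet{sad19}, who derive it from the pairwise property and the intersection axiom. See also \citet[Theorem 28]{tad14}. A single application of Theorem \ref{thm:main} suffices.

\begin{prop}
If $A$ and $B$ are separated given $C$ in $G_u$, then $X_A\ci X_B\cd X_C=1_C$.
\end{prop}

\begin{proof}
Let $A'\supseteq A$ consist of the nodes that can be reached from $A$ without meeting $C$, and let $B'=V\setminus A'C$. Then $B\subseteq B'$, $A'B'C=V$ and $(K^{-1})_{A',B'}=0$. Apply Theorem \ref{thm:main} to $A'$, $B'$ and $C$.
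\end{proof}

\section{Summary}

The zeros of a DPP are distributed in proportion to the principal minors of $K^{-1}-I$, and conditioning on $1$'s only restricts which minors occur. The theorem of Sadeghi and Rinaldo then reduces to two facts: a block diagonal determinant factorizes, and a $2\times2$ principal minor detects its off-diagonal entry.

Sadeghi and Rinaldo also asked which kernels give downward-stability, and with it faithfulness to the bidirected graph. By Proposition \ref{prop:faithful} and Corollary \ref{cor:down}, all positive definite kernels do. We have not addressed their companion question, on when the context-specific model is faithful to the undirected graph.

\end{document}
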